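# Routing open shop with unit processing times on two vertices: an exact solution for any number of machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the routing open shop problem, machines travel through a network to process jobs located at its vertices and then return to a depot. For unit processing times, van Bevern and Pyatkin gave an algorithm that is exponential in the number $m$ of machines. They left open whether polynomial time is possible, even on two vertices. We solve the two-vertex case for every $m$, every distribution of the $n$ jobs, and every integer travel time $\tau$. We characterize the attainable makespans by explicit inequalities. As a result, the minimum makespan is computable with $O(\log(m+1)\log(\tau+1))$ arithmetic operations, and an optimal schedule in time polynomial in $m+n+\log\tau$. For $\tau=1$, a constant number of arithmetic operations suffices. This proves the polynomial-time solvability conjectured by Golovachev and Pyatkin.

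**Keywords:** routing · scheduling · UET · high multiplicity · polynomial-time algorithm

## 1 Introduction

In the open shop problem of Gonzalez and Sahni [6], every job has to be processed by every machine, in any order. Averbakh, Berman, and Chernykh [1] placed the jobs at the vertices of a network and let the machines travel between them. We consider this *routing open shop* problem with unit execution times (ROS-UET) on two vertices.

**Problem 1.1 (two-vertex ROS-UET).** A *depot* with $a$ jobs and a *remote vertex* with $b$ jobs are joined by an edge of integer travel time $\tau\ge1$. Let $n:=a+b$. At time $0$, there are $m$ machines in the depot. Each machine has to process each job for one time unit, starting at an integer time, while staying at the vertex of the job. Operations of the same machine or of the same job must not overlap. Minimize the *makespan*, the time by which all machines have finished and are back in the depot.

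**Known results.** With general processing times, the routing open shop problem is NP-hard already for two machines and two vertices [1]. With preemption, the two-vertex problem is polynomial for two machines and strongly NP-hard for unbounded $m$ [9].

Van Bevern and Pyatkin [2] solved ROS-UET on $g$ vertices in $2^{O(gm^2\log gm)}+O(mn\log n)$ time. A later algorithm of van Bevern, Pyatkin, and Sevastyanov [3] is also parameterized by $m$ and the number of job locations. The exponential dependence on $m$ is avoidable if every vertex has at least $m$ jobs [2]. Without this condition, polynomial-time solvability for unbounded $m$ is the open question of [2], posed there even for two vertices.

Golovachev and Pyatkin [4, 5] studied Problem 1.1 for $\tau=1$. They obtained bounds for $m=n$ and conjectured that the case $\tau=1$ is polynomial, with the makespan computable in $O(\log mn)$ time.

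**Our results.** We answer the two-vertex question. No makespan below $\max\{m,n\}+2\tau$ is attainable, whereas $\max\{m+2\tau,n+4\tau\}$ always is. We show that a value between these bounds is attainable if and only if it satisfies three explicit inequalities (Definition 3.2 and Theorem 4.1). This yields a polynomial-time algorithm (Theorem 4.2) and a closed formula for $\tau=1$ and $m=n$ (Corollary 4.10).

The inequalities count unavoidable idle time. A machine that idles in the depot is away for a shorter time, which can force other machines to idle there as well. Two of the inequalities therefore contain a recursive term.

From [2], we take the use of edge colorings and cyclic shifts. We also repeatedly use McNaughton's wrap-around rule [8].

**Input encoding.** An instance is described by the four numbers $a,b,m,\tau$. We compute the minimum makespan in time polynomial in their binary length. Listing a schedule takes $mn$ start times, so for this task we allow time polynomial in $m+n+\log\tau$. For $\tau=1$, our algorithm meets the time bound conjectured in [4, 5] when arithmetic operations, including integer division, have unit cost.

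**Organization of this work.** Section 2 reduces the problem to choosing time windows and idle times. Section 3 proves upper and lower bounds on the makespan. Section 4 constructs schedules matching the lower bounds and derives the algorithm.

## 2 Reduction to windows and idle slots

In this section, we eliminate the individual jobs from the problem. All intervals are intervals of integers, and $x^+:=\max\{x,0\}$. An integer $L$ is *attainable* if some schedule has makespan at most $L$. Put
$$d:=2\tau,\qquad T:=L-d,\qquad s:=T-n.$$
*Depot slot* $t\in[0,L)$ is the time unit starting at $t$ in the depot. *Remote slot* $t\in[0,T)$ is the time unit starting at $t+\tau$ at the remote vertex.

**Lemma 2.1.** *The value $L$ is attainable if and only if each machine can be given a route of length at most $L$, and $a$ depot slots and $b$ remote slots during its stays, so that each depot slot is used at most $a$ times and each remote slot at most $b$ times.*

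*Proof.* Necessity is clear. For sufficiency, join each machine to its depot slots. This bipartite graph has maximum degree $a$, so it has a proper edge coloring with $a$ colors [7]. Every machine sees every color once, and we read the colors as jobs. The remote vertex is treated in the same way. ∎

If $b=0$, the optimum is $\max\{m,n\}$, and if $a=0$, it is $\max\{m,n\}+d$. We therefore assume $a,b\ge1$. If $0\le s<d$, then every machine visits the remote vertex exactly once.

**Definition 2.2 (window, slack, plan).** A machine has *window* $[x,y)\subseteq[0,T)$, where $b\le y-x\le b+s$, if it leaves the depot at time $x$ and returns at time $y+d$. It is present in the remote slots $[x,y)$ and *away* in the depot slots $[x,y+d)$. Its *remote slack* is $\sigma:=y-x-b$ and its *depot slack* is $\alpha:=s-\sigma$.

A *plan* gives each machine a window and declares it *idle* in at most $\sigma$ remote slots and at most $\alpha$ depot slots in which it is present, so that

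- **(R)** in each remote slot, at most $b$ machines are present and not idle, and
- **(D)** in each depot slot, at least $m-a$ machines are away or idle.

A machine is present in $b+\sigma$ remote slots and $a+\alpha$ depot slots. Hence Lemma 2.1 gives the following.

**Observation 2.3.** For $0\le s<d$, the value $L$ is attainable if and only if there is a plan.

A *demand* on a set $S$ of slots prescribes a number of idle machines for each slot. It is *balanced* if its values differ by at most one.

**Lemma 2.4.** *Consider a demand on $S$ and machines that are present throughout $S$.*

*(i) Let the demand be balanced, and let nonnegative integers $\beta_q\le|S|$ sum to at most its total. Then each machine $q$ can serve $\beta_q$ units of the demand so that the remaining demand is balanced.*

*(ii) If the values of the demand are at most $\mu$ and its total is at most $\mu s$, then $\mu$ machines can serve it, each idling at most $s$ times.*

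*Proof.* (i) List the slots by nonincreasing demand. Run through the list cyclically, giving $\beta_q$ consecutive entries to machine $q$. (ii) List the units of demand slot by slot and deal them cyclically to the machines. ∎

## 3 Upper and lower bounds on the makespan

In this section, we first confine the optimum to a range in which Observation 2.3 applies. We then derive necessary conditions within this range.

**Proposition 3.1.** *The minimum makespan is at least $\max\{m,n\}+d$ and at most $\max\{m+d,n+2d\}$.*

*Proof.* Each machine works for $n$ time units and travels for at least $d$. Each remote job needs $m$ remote slots. This gives the lower bound.

For the upper bound, let $T\ge m$ and $T\ge n+d$. Give the machines distinct values $x\in[1-b,T-b]$. Machine $x$ works in the $b$ remote slots starting from $x$, taken modulo $T$, and in the $a$ depot slots starting from $x+b+d$, taken modulo $L$. The starting points are distinct, so the capacities in Lemma 2.1 are respected.

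If $x\ge0$, the machine makes one trip, leaving at time $x$. If $x<0$, it leaves at time $0$, returns at time $x+b+d$, works until time $x+n+d\le T+x$, and leaves again at time $T+x$. ∎

It remains to decide the values $L$ with
$$m\le T\qquad\text{and}\qquad 0\le s<d. \tag{1}$$

**Definition 3.2 (admissible value).** Let $L$ satisfy (1). Write $T=kb+r$ with $0\le r<b$, and put
$$c:=b-r,\qquad z:=m-kb,\qquad Z:=(k+1)z^+,$$
$$w:=km-(k+1)a,\qquad u:=m-kw,\qquad \gamma:=a-(k-1)(b+s+d).$$
For integers $j\ge0$, let
$$\Phi(j):=\begin{cases}0&\text{if }\gamma\le0\text{ or }w\le kj,\\ (w-kj)\gamma+\Phi(u+k^2j)&\text{otherwise.}\end{cases}$$
The value $L$ is *admissible* if
$$w\gamma\le us\quad\text{or}\quad\gamma\le0, \tag{C1}$$
$$z^+c+\Phi(0)\le ms, \tag{C2}$$
$$z^+c+\Phi(Z)\le(m-Z)s. \tag{C3}$$

Informally, only $k$ windows fit one after another, so there are $z$ machines too many for the remote vertex. Each of them causes $c$ units of idle time there. In the depot, $k$ consecutive absences fall at least $\gamma$ short of covering all slots, and $w$ machines are missing to form $m-a$ sequences of $k+1$ absences.

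We also use the abbreviations
$$p:=b+s,\quad \rho:=r-ks,\quad f:=T-m\ge0,\quad h:=m-n=s-f,\quad \ell:=\rho+(k-1)f.$$
Direct substitution gives
$$T=kp+\rho,\qquad L=k(p+d)+\gamma,\qquad \gamma=\rho-(k-1)d, \tag{2}$$
$$z=r-f=\ell+kh,\qquad b-z=c+f,\qquad w=c+s+kh,\qquad u=(k+1)\ell. \tag{3}$$
If $z>0$, then $m-Z=k(c+f)$. If $\gamma>0$, then $\rho>0$ and $u>0$, so the recursion for $\Phi$ terminates. For $k=1$, we have $\gamma=\rho=\ell=a$, and (C1) reads $m\le2(a+s)$ or, equivalently, $c\le f$. For $a=1$, this is the bound in [2, Example 3.3].

**Example 3.3.** The recursion cannot be cut off after its first term. Let $a=729$, $b=703$, $m=1415$, $\tau=10$, and $L=1457$. Then $s=5$, $k=2$, $c=672$, $z=9$, $w=643$, $u=129$, and $\gamma=1$. Conditions (C1) and (C3) hold. However, $\Phi(0)=643+385$, so the left side of (C2) is $7076$ and the right side is $7075$. The value $L=1458$ is admissible.

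For the next two lemmas, fix a schedule of makespan at most $L$, where $L$ satisfies (1). Number the machines so that $\sigma_1\le\dots\le\sigma_m$, and thus $\alpha_1\ge\dots\ge\alpha_m$.

**Lemma 3.4.** *If $\rho>0$ and $z>0$, then $\sum_{q>Z}\sigma_q\ge zc$.*

*Proof.* Let $\sigma:=\sigma_Z$ and $P:=b+\sigma$. Then $T=kP+(r-k\sigma)$ with $0<r-k\sigma<P$. Let $U$ be the set of remote slots whose residue modulo $P$ is at least $r-k\sigma$. It has $k(c+(k+1)\sigma)$ elements.

The window of machine $q$ has at most $r-k\sigma+(\sigma_q-\sigma)^+$ slots outside $U$. So the machine works in at least $c+k\sigma-(\sigma_q-\sigma)^+$ slots of $U$. Summing over all machines gives
$$m(c+k\sigma)-\sum_{q>Z}\sigma_q+(m-Z)\sigma\le kb\,(c+(k+1)\sigma).$$
Since $m=kb+z$ and $m-Z=k(b-z)$, the multiples of $\sigma$ cancel and the claim remains. ∎

**Lemma 3.5.** *If $\gamma>0$, $j\ge0$, and $w>kj$, then $\sum_{j<q\le u+k^2j}\alpha_q\ge(w-kj)\gamma$.*

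*Proof.* Let $j':=u+k^2j=m-k(w-kj)$, so that $j<j'<m$. Put $\alpha:=\alpha_{j'}$, $P:=p+d-\alpha$, and $e:=\gamma+k\alpha$. Then $L=kP+e$ with $0<e\le r<P$. Let $U$ be the set of depot slots whose residue modulo $P$ is less than $e$. It has $(k+1)e$ elements.

Machine $q$ is away for $P+\alpha-\alpha_q$ consecutive slots, of which at most $e+(\alpha-\alpha_q)^+$ lie in $U$. It spends $\alpha_q$ slots in the depot without working. Hence it works in at least $ke-\max\{\alpha,\alpha_q\}$ slots of $U$. Summing over $q>j$ gives
$$(m-j)ke-\sum_{j<q\le j'}\alpha_q-k(w-kj)\alpha\le a(k+1)e.$$
Thus the sum is at least $(w-kj)(e-k\alpha)=(w-kj)\gamma$. ∎

**Proposition 3.6.** *Every attainable value $L$ satisfying (1) is admissible.*

*Proof.* If $\rho\le0$, then $\gamma\le0$ and $\Phi=0$. The conditions hold because $z^+\le r\le ks$ gives $z^+c\le k(c+f)s$.

Let $\rho>0$. Lemma 3.5 with $j=0$ gives (C1), which is trivial for $w\le0$. Iterating that lemma gives $\sum_{q>j}\alpha_q\ge\Phi(j)$. Together with Lemma 3.4, we obtain, for $j\in\{0,Z\}$,
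$$(m-j)s=\sum_{q>j}(\sigma_q+\alpha_q)\ge z^+c+\Phi(j).\qquad∎$$

## 4 Polynomial-time algorithm

In this section, we show that the bounds of Section 3 are exact. Our main results are the following.

**Theorem 4.1.** *Consider an instance of two-vertex ROS-UET with $a,b\ge1$. An integer $L$ is attainable if and only if $L\ge\max\{m,n\}+2\tau$ and, in addition, either $L\ge n+4\tau$ or $L$ is admissible.*

**Theorem 4.2.** *For two-vertex ROS-UET, the minimum makespan is computable with $O(\log(m+1)\log(\tau+1))$ arithmetic operations on integers of $O(\log(m+n+\tau))$ bits. For $\tau=1$, a constant number of operations suffices. An optimal schedule is computable in time polynomial in $m+n+\log\tau$.*

Fix an admissible value $L$. We first dispose of two special situations. We then group the machines into chains and construct a plan, separately for $m\le n$ and $m>n$.

### 4.1 Adding dummy jobs

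Deleting jobs or machines preserves attainability. We may therefore add them before constructing a schedule.

**Lemma 4.3.** *If $\rho\le0$, then $L$ is attainable.*

*Proof.* We have $kb\le T\le kp$ and $k\ge2$. Increase $m$ to $T$, increase $b$ to $\lfloor T/k\rfloor$, and increase $a=T-p$ to $T-\lceil T/k\rceil$. Now $T=kb+j$ with $0\le j<k$, and $s=\min\{j,1\}$.

A *pattern* is a square array of symbols $\mathsf R$ (remote work), $\mathsf D$ (depot work), and $\mathsf I$ (idle) with two properties. Every row and column contains exactly $b$ symbols $\mathsf R$ and $s$ symbols $\mathsf I$. No row has a $\mathsf D$ between two symbols $\mathsf R$. We construct a pattern of order $T$, in which all unspecified entries are $\mathsf D$.

If $j=0$, take $k$ diagonal $b\times b$ blocks of $\mathsf R$. For $s=1$, there are patterns of the following orders.

- *Order $b+1$.* Put $\mathsf I$ on the diagonal and $\mathsf R$ elsewhere.
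- *Order $ib$ with $i\ge2$.* Take $i$ diagonal blocks of $\mathsf R$, and put $\mathsf I$ in the cells $(q,(q+b)\bmod ib)$.
- *Order $2b+1$.* Number the columns from $0$ and let $v:=\lfloor b/2\rfloor+1$. One row has $\mathsf R$ on $[v,v+b)$ and $\mathsf I$ at $0$. For each $t\in[v,b)$, one row has $\mathsf I$ at $t$ and $\mathsf R$ on the rest of $[0,b]$. For each $t\in(b,v+b)$, one row has $\mathsf I$ at $t$ and $\mathsf R$ on the rest of $[b,2b]$. Finally, $v$ *left* rows have $\mathsf R$ on $[0,b)$, and $\lceil b/2\rceil$ *right* rows have $\mathsf R$ on $(b,2b]$. The columns in $[1,v)$ get their $\mathsf I$ in distinct right rows, and those in $[v+b,2b]$ in distinct left rows. Column $b$ gets its $\mathsf I$ in the one remaining row.

Patterns can be joined block-diagonally. If $k-j\ge2$, join $j$ patterns of order $b+1$ and one of order $(k-j)b$. If $k-j=1$, join $j-1$ patterns of order $b+1$ and one of order $2b+1$.

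Read the rows as machines, each with the window spanned by its symbols $\mathsf R$. Let $A_1(t)$ count the *early* symbols $\mathsf D$ in column $t$, which precede the window of their row. Let $A_2(t)$ count the other, *late* ones. Then $A_1(t)+A_2(t)\le a$. From now on, we ignore the symbols $\mathsf I$.

While $A_1(t)<A_1(t+1)$ for some $t$, move an early $\mathsf D$ from column $t+1$ to column $t$, in a row that has none there. If column $t$ already had $a$ symbols $\mathsf D$, then $A_2(t)>A_2(t+1)$, and we also move a late $\mathsf D$ from $t$ to $t+1$. After polynomially many steps, $A_1$ is nonincreasing.

Execute an early $\mathsf D$ of column $t$ in depot slot $t$, and a late one in depot slot $t+d$. A slot $t<d$ has load $A_1(t)\le a$. Any other slot has load $A_1(t)+A_2(t-d)\le A_1(t-d)+A_2(t-d)\le a$, where $A_1(t)=0$ for $t\ge T$. Now apply Lemma 2.1. ∎

**Lemma 4.4.** *If $k=1$ and $a<s$, then one can add jobs to the depot so that $L$ remains admissible and $a\ge s$.*

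*Proof.* Here $r=a+s$. Increase $a$ to $\lceil r/2\rceil$, so that $s$ becomes $\lfloor r/2\rfloor$. The numbers $k,r,c,z,f$ do not change. Neither does (C1), which says $c\le f$.

In the new instance, $w\le2s\le2a=u$, so $\Phi(j)=(w-j)^+a$. If $z\le0$, then (C2) and (C3) hold, because $w>0$ implies $wa\le2as\le ms$.

If $z>0$, then $z=r-f\le2s+1-c$. Therefore,
$$zc\le2sc\le(c+f)s=(m-Z)s$$
and
$$zc\le s(s+1)\le2s^2\le2as-w(a-s)=ms-wa.$$
Since $a\ge s$, these two inequalities imply (C2) and (C3). ∎

From now on, we assume that $\rho>0$, and that $a\ge s$ if $k=1$.

### 4.2 Chains of machines

For $1\le i\le k$ and $0\le\varepsilon\le s$, we define the *cores* and *wide cores*
$$C_i^\varepsilon:=[(i-1)b+r,\;ib+\varepsilon)\ \subseteq\ W_i:=[(i-1)p+\rho,\;ip).$$
These are sets of remote slots, of sizes $c+\varepsilon$ and $c+(k+1)s$. The wide cores are disjoint. The remote slots outside them form the intervals $[ip,ip+\rho)$ for $0\le i\le k$.

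In the depot, we define the *gaps*
$$G_0:=[0,r),\qquad G_i:=[ib+d,\;ib+r)\quad(0<i<k),\qquad G_k:=[kb+d,\;L).$$
They are disjoint and have at most $r$ slots each.

**Long chains.** A *long chain* consists of machines $0,\dots,k$ whose windows satisfy $x_0=0$, $x_{j+1}\le y_j$, and $y_k=T$. Its windows cover $[0,T)$. Hence, in every depot slot, one of its machines is away.

**Short chains.** A *short chain* consists of machines $1,\dots,k$ with $y_j\le x_{j+1}$. One of them is away in every depot slot outside the *holes*
$$H_0:=[0,x_1),\qquad H_i:=[y_i+d,\;x_{i+1})\quad(0<i<k),\qquad H_k:=[y_k+d,\;L).$$
Windows have length at least $b$, so window $i$ contains $C_i^0$, and $H_i\subseteq G_i$. The chain is *full* if all its windows have length $p$. In that case, window $i$ contains $W_i$, and $H_i$ starts no earlier than $ip+d$ for $i\ge1$.

We construct short chains as follows, using (2).

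- If $\gamma>0$, prescribe any depot slacks, with sum $\delta$, and any hole lengths with sum $\gamma+\delta$. Lay the holes and absences alternately end to end in $[0,L)$.
- If $\gamma\le0$, then $\rho\le(k-1)d$. We obtain a full chain without holes by taking $x_1=0$ and $y_k=T$ and leaving at most $d$ slots between consecutive windows.

We call these chains *spread*.

**Packing.** A sequence of machines with given slacks is *packed at $i$* if its first $i$ windows are laid end to end starting at $0$, and the others end to end finishing at $T$. For $j\le k$, the $j$-th window laid from $0$ starts by $(j-1)p$ and ends between $jb$ and $jp$. The symmetric statement holds at $T$. This has two consequences.

- Packing $k+1$ machines at $i\in\{1,\dots,k\}$ gives a long chain in which only slots of $W_i$ are covered twice. Each window contains some $C_j^0$. If all windows have length $p$, each contains a wide core.
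- Packing $k$ machines with windows of length $p$ at $i\in\{0,\dots,k\}$ gives a full short chain that misses the remote slots $[ip,ip+\rho)$. Its only possible hole is $H_i$, of length at most $\rho$.

A machine has *type* $j\in\{0,\dots,k\}$ if its window satisfies $x\le j(p+d)$ and $T-y\le(k-j)(p+d)$.

**Lemma 4.5.** *Let $\gamma>0$.*

*(i) Machine $j$ of a long chain has type $j$. Every machine of a spread chain with a single nonempty hole has a type.*

*(ii) A machine of type $j$ and depot slack $\alpha$ is present in all depot slots of $[i(p+d)-\alpha,\;i(p+d)+\gamma+\alpha)$, for each $i\ne j$.*

*Proof.* (i) In a long chain, $x_j\le jp$ and $T-y_j\le(k-j)p$. In the spread chain, the hole has length at most $\gamma+ks\le r$. So the hole and the absences cut $[0,L)$ into $k+1$ intervals of length at most $p+d$. The position of an absence among these intervals, counted from $0$, is a type.

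(ii) The machine returns at time $x+p+d-\alpha\le(j+1)(p+d)-\alpha$. By (2), it leaves at time $y-p+\alpha\ge(j-1)(p+d)+\gamma+\alpha$. ∎

The next lemma lets us move the overlaps of long chains to the cores in which remote slack is available.

**Lemma 4.6 (tight chains).** *Let $0\le\varepsilon\le s$, and let $\xi_1,\dots,\xi_k\ge0$ be integers with sum $\mu(c+\varepsilon)$. There are $\mu$ long chains, called tight, with the following properties.*

*(i) In each chain, machine $0$ has window $[0,b+\varepsilon)$ and the others have remote slack $0$. Machine $j$ is away only within $[(j-1)b+r,\;(j+1)b+\varepsilon+d)$.*

*(ii) Remote slot $t$ lies in $\mu+X(t)$ windows, where $X$ is balanced with total $\xi_i$ on $C_i^\varepsilon$ and vanishes outside these cores.*

*Proof.* Fill a $\mu\times(c+\varepsilon)$ table row by row with $\xi_1$ entries $1$, then $\xi_2$ entries $2$, and so on. Each row defines a chain. If the row has $\eta_i$ entries that are at most $i$, then machine $i\ge1$ gets the window
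$$[ib+\varepsilon-\eta_i,\;(i+1)b+\varepsilon-\eta_i).$$
The last window ends at $(k+1)b-c=T$, and (i) holds. The windows of machines $i-1$ and $i$ share slot $ib+\varepsilon-v$ exactly if the row has entry $i$ in column $v\in\{1,\dots,c+\varepsilon\}$. The entries $i$ are consecutive in the table, so (ii) follows. ∎

Holes are *filled* if each depot slot has as many idle machines as there are holes containing it. The following lemma is the constructive counterpart of Lemma 3.5. For $\gamma>0$, define
$$\theta_0:=0,\qquad\theta_{i+1}:=k\gamma+k^2\theta_i,\qquad\kappa(\lambda):=\sum_{i\ge0}(\lambda-\theta_i)^+.$$
By induction, the sequence $j_0=j$, $j_{i+1}=u+k^2j_i$ satisfies $k\gamma j_i=(u-j)\theta_i+j\theta_{i+1}$. Therefore,
$$\Phi(j)=\sum_{i\ge0}\bigl(w\gamma-(u-j)\theta_i-j\theta_{i+1}\bigr)^+. \tag{4}$$

**Lemma 4.7 (filling holes).** *Let $\gamma>0$. Consider machines, called roots, that have types and integer loads $0\le\lambda_q\le\alpha_q$ with sum $\mu\gamma$, where $\mu$ is an integer. One can add $\mu$ spread chains whose holes are filled by the roots and the new machines. The new machines have total depot slack $\sum_q(\kappa(\lambda_q)-\lambda_q)$. The construction depends only on the types and loads of the roots.*

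*Proof.* While some unprocessed machine has load $\lambda>k\gamma$, process it as follows. Let $j$ be its type. For each $i\ne j$, create a spread chain whose only nonempty hole is $H_i$. Give the $k^2$ new machines depot slacks that sum to $\lambda-k\gamma$ and differ by at most one. These slacks are also their loads. The new machines have types by Lemma 4.5(i).

The $k$ new holes lie in different gaps and have total length $\lambda$. The one with index $i$ lies in $[i(p+d)-\lambda,\;i(p+d)+\gamma+\lambda)$. By Lemma 4.5(ii), the processed machine can fill all of them.

Loads decrease from parent to child, so the process stops, say after creating $\mu'$ chains. The unprocessed machines then have total load $(\mu-\mu')\gamma$, and each has load at most $k\gamma$. Split each of these loads into $k$ integer pieces of size at most $\gamma$, labeled by the indices other than the type of the machine. Fill a $(\mu-\mu')\times\gamma$ table row by row with the pieces, in order of their labels.

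For each row, create a full spread chain in which $|H_i|$ is the number of cells labeled $i$. A cell labeled $i$ in column $v\in[0,\gamma)$ then corresponds to the slot $i(p+d)+v$ of this hole. Let the owner of the cell idle in that slot, which is possible by Lemma 4.5(ii). No piece meets a column twice, so each machine gets distinct slots. Thus all holes are filled.

It remains to show that a machine of load $\lambda$ and its descendants have total load $\kappa(\lambda)$. This is clear for $\lambda\le\theta_1=k\gamma$. Otherwise, the loads $\lambda'$ of its $k^2$ children differ by at most one. Hence, for every $i$,
$$\sum_{\text{children}}(\lambda'-\theta_i)^+=(\lambda-k\gamma-k^2\theta_i)^+=(\lambda-\theta_{i+1})^+,$$
and the claim follows by induction. ∎

### 4.3 At most as many machines as jobs

**Proposition 4.8.** *If $m\le n$, then there is a plan.*

*Proof.* We use $z^+$ tight chains, $w^+$ spread chains, and $N:=m-Z-kw^+$ further machines, called *neutral*. We have $N\ge0$: by (3), it equals $m-Z$ if $w\le0$, it equals $u$ if $w>0\ge z$, and it equals $-k(k+1)h$ if $w,z>0$.

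*Neutral machines.* Write $N=(k+1)J+N'$ with $0\le N'\le k$. Whatever their slacks, we arrange the neutral machines into $J$ long chains, packed at $1,2,\dots,k,1,2,\dots$ in turn. The remaining $N'$ windows are laid end to end finishing at $T$, like the end of a packed long chain. Thus all neutral machines have types, and their windows contain cores.

Cut $[0,T)$ into $k$ parts at the left ends of $W_2,\dots,W_k$. The $N'$ windows lie in the last $N'$ parts. The overlaps of the $J$ chains lie in parts $1,2,\dots$ cyclically. So every remote slot is in at most $J+\lceil(J+N')/k\rceil=\lceil N/k\rceil$ neutral windows. Moreover,
$$z^++w^++\lceil N/k\rceil=\Bigl\lceil\frac{m-z^+}{k}\Bigr\rceil\le b,\qquad z^++w^++J=\Bigl\lfloor\frac{m+w^+}{k+1}\Bigr\rfloor\ge m-a.$$
Hence (D) holds if all holes are filled, and (R) holds if the demand $X$ from Lemma 4.6 is served.

*The depot.* If $w\le0$ or $\gamma\le0$, there are no holes, and we give all non-tight machines depot slack $0$. Otherwise, we take the $u$ tight and neutral machines as roots and choose loads with sum $w\gamma$. Each neutral machine gets its load as its depot slack. Lemma 4.7 supplies the $w$ spread chains and fills their holes. In either case, let $\Lambda$ be the total depot slack of the non-tight machines.

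*The remote vertex.* Our choices will satisfy $\varepsilon=0$ or $\Lambda=0$. So we can assign each non-tight machine to a core $C_i^\varepsilon$ contained in its window. It suffices to ensure
$$\sum_{q\text{ not tight}}\min\{\sigma_q,\,c+\varepsilon\}\ge z^+c. \tag{5}$$
Indeed, choose amounts $\beta_q\le\min\{\sigma_q,c+\varepsilon\}$ with sum $z^+c$. Assign machine $0$ of each tight chain to $C_1^\varepsilon$ with amount $\varepsilon$. Let $\xi_i$ be the total amount assigned to core $i$, and apply Lemmas 4.6 and 2.4(i). The types of the tight machines do not depend on the $\xi_i$, so there is no circularity.

It remains to choose $\varepsilon$ and the loads.

*Case 1: $z\le0$ or $c\ge s$.* Let $\varepsilon=0$. We show how to achieve
$$\Lambda\le\max\{\Phi(0)-Zs,\ \Phi(Z)\}. \tag{6}$$
Then (C2) and (C3) give $(m-Z)s-\Lambda\ge z^+c$, which implies (5).

We may assume $w,\gamma>0$. Start with all loads zero. In round $t=1,2,\dots$, first raise the tight loads and then the neutral loads to $\min\{\theta_t,s\}$, one unit at a time. Stop as soon as the sum is $w\gamma$. By (C1), this happens in some round $t$, and all loads then lie in $[\theta_{t-1},\theta_t]$. Lemma 4.7 gives
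$$\Lambda=\sum_{\text{roots}}\kappa(\lambda_q)-\sum_{\text{tight}}\lambda_q=\sum_{i\ge0}\Bigl(\sum_{\text{neutral}}(\lambda_q-\theta_i)^++\sum_{\text{tight}}(\lambda_q-\theta_{i+1})^+\Bigr).$$

For each $i$, the numbers $\lambda_q-\theta_i$ are all nonnegative or all nonpositive. So $\sum_{\text{roots}}\kappa(\lambda_q)=\Phi(0)$ by (4). If all tight loads equal $s$, we get $\Lambda=\Phi(0)-Zs$.

Otherwise, all neutral loads equal $\theta_{t-1}$ or all tight loads equal $\theta_t$. Then, for each $i$, the differences inside the large parentheses are all nonnegative or all nonpositive. So $\Lambda=\Phi(Z)$ by (4). This proves (6).

*Case 2: $z>0$, $c<s$, $k=1$, and $a<c+s$.* Use the choices of Case 1. All loads are at most $s\le a=\gamma$, so all spread chains are full. Each contributes $c$ to (5), and their number is $w=c+s+h>a+h=z$.

*Case 3: $z>0$, $c<s$, and either $k\ge2$ or $a\ge c+s$.* Let $\varepsilon=s-c$. In a tight chain, machine $0$ now has depot slack $c$, and the others have depot slack $s$. We put loads only on tight machines, at most $\gamma$ on each. Then $\Lambda=0$, and (5) follows from (C3). For $w,\gamma>0$, such loads exist provided that
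$$w\gamma\le z\,\bigl(\min\{c,\gamma\}+k\min\{s,\gamma\}\bigr).$$

For $k=1$, this reads $(c+s+h)a\le(a+h)(c+s)$. It holds because $h\le0$ and $a\ge c+s$.

For $k\ge2$, the inequality $0<w=c+s+kh$ gives $h>-s$, and also $w<2s$. Hence $z=\rho+(k-1)s+h\ge\rho\ge\gamma+d>\max\{\gamma,s\}$. It follows that $kz\min\{s,\gamma\}\ge2s\gamma\ge w\gamma$. ∎

### 4.4 More machines than jobs

**Proposition 4.9.** *If $m>n$, then there is a plan.*

*Proof.* Now $h\ge1$, $f<s$, and $z=\ell+kh>0$. If $k=1$, then $c\le f$ by (C1). Condition (C3) implies the three equivalent inequalities
$$zc\le k(c+f)s,\qquad c\rho\le f(c+ks),\qquad \ell c\le kf(c+s). \tag{7}$$
For $k\ge2$, we have $\gamma<\rho-s$. The second inequality in (7) then yields
$$(c+f)\gamma^+\le f(r-s)=zs-hr=\ell s-h\rho. \tag{8}$$

*The chains.* We will split $h=h_0+h_1$ and use

- $\mu:=\ell+kh_0$ tight chains,
- $h_1$ full short chains packed at $i$, for each $i\in\{0,\dots,k\}$, and
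- $c+f$ spread chains.

By (3), these are $b+h_1$ chains with $m$ machines in total. If $\varepsilon>0$, we will have $h_0=0$, and all short chains will be full. If $\varepsilon=0$, we will have $\xi_i\ge h_0c$, so that $X\ge h_0$ on all cores.

*The depot.* Condition (D) asks for $m-a=b+h_1+h_0$ machines that are away or idle. For a depot slot $t$ outside the gaps, some slot of a core $C_i^0$ lies in $[t-d,t]$. Every machine whose window contains that slot is away in slot $t$. So at least $\mu+h_0$ tight machines are away outside the gaps.

It therefore suffices to fill all holes and to have $h_0$ further idle machines in each slot of a gap. Let $\Delta$ be the part of this demand that we leave to the tight machines, and let $\Delta_i$ be its total on $G_i$.

By Lemma 4.6(i), machine $j$ of a tight chain is present wherever $\Delta$ is positive on a gap $G_i$ with $i\ne j$. For $\varepsilon>0$, this uses that the hole $H_i$ of a full chain starts no earlier than $ip+d$ for $i\ge1$. Spread the demand of each slot of $G_i$ fractionally and evenly over these $k\mu$ machines. By the integrality of network flows, the tight machines can serve $\Delta$ if
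$$\Delta(t)\le k\mu\ \text{ for all }t,\qquad\sum_{i\ne0}\Delta_i\le k\mu(s-\varepsilon),\qquad\sum_{i\ne j}\Delta_i\le k\mu s\ \text{ for }j\ge1. \tag{9}$$

*Case 1: $c\ge s$.* Then $k\ge2$. Take $h_0=h$ and $\varepsilon=0$, so that $\mu=z$.

If $\gamma\le0$, the spread chains are full and have no holes. If $\gamma>0$, put $Q:=(k+1)(kz-h)$ and call $\min\{Q,c+f\}$ of the spread chains *top chains*. Give each top chain a single hole, with at most $kz-h$ of these holes in each gap. Note that $c+f-Q=w-kZ$. If this number is not positive, let the top chains be full.

Otherwise, take the $kQ=u+(k^2-1)Z$ machines of the top chains as roots. Give them depot slacks, equal to their loads, that differ by at most one and sum to $(w-kZ)\gamma$. These are at most $s$ by (C1). Lemma 4.7 supplies the other spread chains and fills their holes. By (4), the total depot slack in all spread chains is
$$\sum_{i\ge0}\bigl((w-kZ)\gamma-kQ\theta_i\bigr)^+=\Phi(Z).$$
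When all chains are full, this total is $0=\Phi(Z)$ as well.

The holes of the top chains are left to the tight machines. Their total length is $(c+f)\gamma^+$. Thus $\Delta(t)\le kz$, and any $k$ gaps have total demand at most $khr+(c+f)\gamma^+\le kzs$ by (8). This proves (9).

For (R), let $S_i$ be the total remote slack of the $i$-th machines of the spread chains. By (C3), $\sum_iS_i\ge zc$. If $\gamma\le0$, all $S_i$ are equal, so $S_i\ge zc/k\ge hc$. If $\gamma>0$, then $\rho>(k-1)s$ and $c>f$, so
$$S_i\ge zc-(k-1)(c+f)s=hc+\rho c-(k-1)fs\ge hc.$$
Hence there are integers $\xi_i\in[hc,S_i]$ with sum $zc$. Since remote slacks are at most $s\le c$, Lemmas 4.6 and 2.4(i) give (R).

*Case 2: $c<s$.* Let all short chains be full. Their number is $\nu:=c+f+(k+1)h_1$. Outside the wide cores, $h_1$ packed chains are absent, so (R) holds there. On $W_i$, we have to serve the demand $h_1+X$.

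Split $\mu c$ into integers $\xi_1',\dots,\xi_k'$ that differ by at most one. Each is at least $h_0c$. Apply Lemma 4.6 with $\xi_1=\xi_1'+\mu\varepsilon$ and $\xi_i=\xi_i'$ for $i\ge2$. By Lemma 2.4(i), the machines $0$ of the tight chains serve $\mu\varepsilon$ units of $X$ and leave a balanced remainder.

The remaining demand on $W_i$ has total $h_1(c+(k+1)s)+\xi_i'$. This is at most $\nu s$, because (7) gives
$$\mu c=zc-kh_1c\le k\bigl((c+f)s-h_1c\bigr).$$
Its values are at most $h_1+\lceil\xi_i'/(c+\varepsilon)\rceil$. By Lemma 2.4(ii), the $i$-th machines of the short chains can serve it if
$$\mu c\le k(c+f+kh_1)(c+\varepsilon). \tag{10}$$
It remains to satisfy (9) and (10).

*Case 2a: $k\ell<h$.* Then $k\ge2$, since $k=1$ would give $\ell=a\ge s\ge h$. Also $\rho\le\ell<d$, so $\gamma<0$ and the spread chains have no holes. Take $h_0=\lfloor h/2\rfloor$ and $\varepsilon=0$.

We have $\mu\le(k+1)h/2\le k^2h_1$, which gives (10). Moreover, $\Delta(t)\le h\le1+2h_0\le\mu$ and
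$$\Delta_i\le h_0r+h_1\rho=h\rho+kh_0s\le\mu s,$$
which gives (9).

*Case 2b: $k\ell\ge h$.* Take $h_0=0$ and $\varepsilon=(f-c)^+$. Then $\mu=\ell$ and $c+\varepsilon\ge f$, so (10) follows from the third inequality in (7).

If $\gamma\le0$, then $\Delta(t)\le h\le k\ell$. If $\gamma>0$, give $f$ spread chains a single hole in $G_0$ and the other $c$ a single hole in $G_1$. In this situation, $\ell\ge\rho\ge s$ and $\Delta(t)\le h+\max\{c,f\}$. This is at most $s\le\ell$ if $c\le f$. If $c>f$, then $k\ge2$, and it is at most $2s\le k\ell$.

Finally, we check the totals. If $c\le f$, then
$$\Delta_0\le(h+f)\rho\le s\ell\qquad\text{and}\qquad\Delta_i\le(h+c)\rho\le(s-\varepsilon)\ell\quad\text{for }i\ge1.$$
If $c>f$, then $\varepsilon=0$ and $k\ge2$. Any $k$ gaps then have total demand at most $kh\rho+(c+f)\gamma^+\le k\ell s$ by (8). So (9) holds in both cases. ∎

### 4.5 Correctness and running time

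*Proof of Theorem 4.1.* Proposition 3.1 decides all values $L$ that violate (1). For the others, Proposition 3.6 shows that admissibility is necessary. It is sufficient by Lemmas 4.3 and 4.4, Propositions 4.8 and 4.9, and Observation 2.3. ∎

*Proof of Theorem 4.2.* The bounds in Proposition 3.1 differ by at most $2\tau$. Attainability is monotone in $L$, so binary search needs $O(\log(\tau+1))$ tests of admissibility.

For $k\ge2$, the argument of $\Phi$ is positive after the first recursion step and at least quadruples in each further step. The recursion stops once the argument reaches $m$, at the latest. For $k=1$, $\Phi$ is an arithmetic series and is evaluated in closed form. So a test takes $O(\log(m+1))$ operations. For $\tau=1$, we have $s\le1$. If $\gamma>0$ and (C1) holds, then $w\le u$, so the recursion has at most one nonzero term.

Starting the machines on the same route at unit intervals gives makespan $n+d+m-1$ [2, Observation 3.1]. Hence $T<n+m$ for the optimal $L$. In our constructions, each machine is present in at most $T$ slots per vertex, and only these slots need to be stored. The constructions consist of polynomially many elementary steps, a flow computation, and two bipartite edge colorings. ∎

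We conclude with the case studied in [4, 5].

**Corollary 4.10.** *Let $\tau=1$, $m=n$, and $a,b\ge1$. Write $n+1=kb+r$ with $0\le r<b$. The minimum makespan is*

- *$n+2$ if $b$ divides $n$,*
- *$n+3$ if $b$ does not divide $n$, $(b-r)(r-k-1)\le k$, and either $k\ge2$ or $r=b-1$,*
- *$n+4$ otherwise.*

*Proof.* For $L=n+2$, we have $s=0$ and $z=n\bmod b$. Condition (C3) forces $z=0$, which suffices by Lemma 4.3.

For $L=n+3$, we have $s=f=1$. If $\rho\le0$, then $k\ge2$, the stated inequality holds, and $L$ is attainable. Otherwise, $z=r-1>0$, $w=c+1$, and $u=Z$. Given (C1), we get $\Phi(Z)=0$ and $\Phi(0)\le Z$. So (C2) and (C3) together reduce to $c(r-k-1)\le k$.

For $k=1$, condition (C1) says $c=1$. For $k\ge2$, it follows from $c(r-k-1)\le k$: if $\gamma>0$, then $r-k-1\ge2k-2\ge k$, so $c=1$ and $w\gamma=2\gamma\le u$. ∎

## 5 Open questions

We have determined the minimum makespan of ROS-UET on two vertices for all numbers of machines and jobs and all integer travel times. Our proof relies on the fact that, below the upper bound of Proposition 3.1, all machines visit the vertices in the same order. This fails on three vertices, and we do not know whether that case is solvable in polynomial time. Another question is whether a similar characterization holds on two vertices when all operations have a common length that does not divide the travel time.
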